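# Dynamic Tensor Rematerialization Is Exponential in the Worst Case and PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Tensor Rematerialization (DTR) meets a memory budget by evicting tensors greedily and recomputing them recursively. On $N$ tensors with budget $B$, it is known to need up to $\Omega(N/B)$ times as many operations as a static schedule. We determine its worst case, assuming eager eviction and left-to-right evaluation of arguments. For unit sizes and costs, $B\ge6$ and $N\ge13B$, the worst factor among runs that complete is $(\Theta(N/B))^{B-1}$. One network attains it for every eviction heuristic. DTR's own staleness-based heuristics can take $2^{\Omega(N)}$ operations at every budget from 1% of peak memory to one tensor below the peak. They can also complete with room for 11 tensors, yet fail at every budget from 150 to $\Omega(N)$. Finally, predicting whether DTR runs out of memory is PSPACE-hard. This holds for every heuristic when sizes may vary, and for the staleness-based heuristics even with unit sizes.

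## 1 Introduction

Checkpointing fits a large computation into a small memory by discarding intermediate tensors and recomputing them later. Static methods choose the recomputations in advance (Chen et al., 2016; Jain et al., 2020). Dynamic Tensor Rematerialization (DTR; Kirisame et al., 2021) chooses them at run time, using an eviction heuristic and a recursive recomputation procedure.

Kirisame et al. prove that one heuristic trains an $N$-layer chain in $O(N)$ operations with $\Omega(\sqrt N)$ memory. They also show that every deterministic heuristic loses a factor $\Omega(N/B)$, on some network, to a static planner that may reorder operations. That bound says nothing when $B$ is a constant fraction of $N$. Experiments suggest worse behavior: their prototype occasionally hung or ran out of memory, and Pagadala (2026a;b) found traces on which a slightly larger budget turns success into failure.

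In this paper, we determine how bad these effects can be. After fixing the model (Sec. 2), we make the following contributions (Sec. 3):

- We raise the lower bound from $\Omega(N/B)$ to $(\Omega(N/B))^{B-1}$ and prove a matching upper bound, for unit sizes and costs. The lower bound covers randomized and clairvoyant heuristics, and the static schedule needs no reordering.
- For DTR's staleness-based heuristics, we construct a network that takes exponential time at almost every budget below the peak. On another network, these heuristics succeed with constant memory and fail with linear memory.
- We show that DTR can evaluate quantified Boolean formulas. Predicting an out-of-memory error is therefore PSPACE-hard for every heuristic, given polynomially bounded tensor sizes. For the staleness-based heuristics, even approximating the safe budget is PSPACE-hard.

Like the original lower bound, these are worst-case constructions. We do not claim that they arise from differentiating a practical model.

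## 2 The Rematerialization Model

A *network* is a sequence of $N$ tensors, each with an ordered list of distinct earlier tensors as arguments. The notation $\langle u_1,\dots,u_k\rangle$ creates a fresh tensor with those arguments. A *chain* is a sequence $f_1=\langle\rangle$, $f_t=\langle f_{t-1}\rangle$. DTR calls the following procedure on each tensor in program order (Kirisame et al., Fig. 1 and Appendix C.4).

> **Perform**$(v)$:
> 1. Lock every argument of $v$. Locks are counted.
> 2. *Request* each argument $u$ in turn: if $u$ is absent from memory, call Perform$(u)$.
> 3. While $v$ does not fit in the budget $B$, evict a resident, unlocked tensor chosen by the heuristic. If there is none, *fail*.
> 4. Compute $v$ and unlock its arguments.

A tensor is *held* if it is resident and locked. The *room* is $B$ minus the total size of the held tensors. Step 3 fails exactly when $v$ is larger than the room.

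**Assumptions.** Each execution of step 4 is one *operation* of unit cost. Tensors have unit size, except in Theorem 3.4. Step 2 proceeds left to right unless stated otherwise. A *static schedule* is any valid sequence of computations and evictions that computes every tensor. Ours always make first computations in program order.

**Heuristics.** "Every heuristic" means every possible sequence of choices in step 3. The *staleness heuristics* are $h_{\rm DTR}$, $h^{\rm eq}_{\rm DTR}$, $h^{\rm local}_{\rm DTR}$ and $h_{\rm LRU}$, without the prototype's sampling shortcut. In our setting, each evicts a tensor minimizing $c(t)/s(t)$. Ties are arbitrary, and the score is infinite if $s(t)=0$.

The staleness $s(t)$ counts operations since $t$ was last computed or used as an argument. Uses may be recorded in step 1, step 4, or both. The numerator depends on the heuristic:

- For $h_{\rm DTR}$, it is $1+|e^*(t)|$. Here $e^*(t)$ contains the evicted ancestors and descendants joined to $t$ by directed paths of evicted tensors.
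- For $h^{\rm eq}_{\rm DTR}$, it is one plus the number of evicted tensors in the union-find components of $t$'s evicted neighbors. Eviction merges a tensor's component with those of its evicted neighbors. Rematerialization removes the tensor without splitting the component.
- For the other two heuristics, it is 1.

**Deallocation.** We use *eager eviction*, the policy adopted by Kirisame et al. After each top-level call, the program releases the tensors that have no later use, and DTR evicts them. A tensor is released only once. If rematerialized later, it stays until the heuristic evicts it. The *peak* of a network is its maximum memory use under an unlimited budget. Our results do not address the alternative policy of banishing.

## 3 Formal Bounds

**Adversarial Overhead.** The exponent in DTR's worst-case operation count is exactly the budget.

**Theorem 3.1.** *Let $B\ge6$ and $N\ge13B$.*

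1. *On every $N$-tensor network, DTR with budget $B$ performs at most $(eN/B)^B$ operations.*
2. *There is an $N$-tensor network on which DTR with budget $B$, under every heuristic, completes and performs at least $(N/(26B))^B$ operations. A static schedule with budget $B$ needs at most $2N$.*

Every schedule takes at least $N$ operations, so the worst ratio over completed runs is $(\Theta(N/B))^{B-1}$.

*Proof Sketch.* Read as a binary number, the held set increases with each rematerialization inside a top-level call. This gives the upper bound. For the lower bound, we nest loops that each hold one tensor. Between iterations, an expression whose evaluation needs all remaining room clears the memory. See Appendix A.

**Overhead Across Budgets.** That network is tuned to one budget and contains one operation with $B-1$ arguments. For the staleness heuristics, neither feature is needed.

**Theorem 3.2.** *For $n\ge1$ and $M\ge20n$, there is a network with fan-in at most two, $N\le24M$ tensors and peak $M+1$ such that:*

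1. *A static schedule with budget 9 needs at most $2N$ operations.*
2. *Each staleness heuristic completes and performs at least $2^n$ operations at every budget $20n\le B\le M$. This holds for any order of requests in step 2, even an adaptive one.*

Taking $M=2000n$ gives $2^{\Omega(N)}$ operations at every budget from 1% of the peak to one tensor below it.

*Proof Sketch.* A long chain of released descendants makes the relevant costs agree within a factor of two, so the heuristics behave like LRU. Recomputing a long chain then clears the memory at all these budgets. We place such chains between repeated requests for a shared tensor. See Appendix B.

**Feasibility.** The budgets at which DTR succeeds can be very far from forming an interval.

**Theorem 3.3.** *For $M\ge150$, there is a network with fan-in at most two, $N\le32M$ tensors and peak $M+1$ on which each staleness heuristic completes in $O(N)$ operations with budget 11, and fails at every budget $150\le B\le M$.*

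*Proof Sketch.* A deep recursion locks whichever of its arguments are resident. At budget 11, an earlier miss has cleared those arguments from memory. At the larger budgets there is no such miss, and the locks take nearly all the room. See Appendix C.

**Prediction.** Kirisame et al. (Appendix E.3) suggest simulating DTR to obtain a safe schedule. Unless P = PSPACE, no polynomial-time analysis can predict whether that simulation succeeds.

**Theorem 3.4.** *Given a budget and a network with polynomially bounded positive integer sizes and fan-in at most two, it is PSPACE-hard to distinguish the following cases: DTR completes under every heuristic, or DTR fails under every heuristic. This holds even when a static schedule meets the budget in $2N$ operations. For each deterministic polynomial-space heuristic, deciding completion is PSPACE-complete.*

**Theorem 3.5.** *Fix $0<\varepsilon<1$. Given a unit-size network with fan-in at most two and peak $P>N/40$, it is PSPACE-hard to distinguish the following cases:*

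1. *Every staleness heuristic completes at every budget $B\ge N^\varepsilon$.*
2. *Every staleness heuristic fails at every budget $N^\varepsilon\le B<P$.*

For these heuristics, the least budget from which DTR always completes is thus PSPACE-hard to approximate within $N^{1-\delta}$, for any fixed $\delta>0$.

*Proof Sketch.* Held tensors record a truth assignment. A result bit is stored in two tensors, $T$ and $F$, where recomputing either one evicts the other. Each quantifier requests its subformula, then one of $T$ and $F$, then its subformula again. If the first result settles the quantifier, the last two requests are hits. Otherwise the middle request clears the memory, and the subformula is evaluated under the other assignment. See Appendix D.

## 4 Related Work

**Analyses of DTR.** The closest theoretical result is Theorem 3.2 of Kirisame et al. (2021), who also note that nested rematerializations can exhaust memory. Pagadala (2026a;b) observes non-monotone feasibility in the reference simulator and traces failures to locks accumulated during recursion. Theorem 3.3 uses that mechanism and shows that the failing interval can span a factor $\Omega(N)$.

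**Pebbling.** Superpolynomial time-space tradeoffs for optimal schedules are classical (Paul & Tarjan, 1978; Lengauer & Tarjan, 1982; Carlson & Savage, 1982). We borrow their idea of forcing recomputation by interleaving memory-hungry subgraphs. The networks in Theorems 3.1 and 3.2 differ in having linear-time optimal schedules. Our combs exploit the effect of evaluation order on register use (Sethi & Ullman, 1970).

Gilbert et al. (1980) prove that deciding whether a pebbling exists within a budget is PSPACE-complete. They also store truth assignments in pebble positions. In Theorem 3.4 a short schedule is known, and the hard question is what DTR does. The analogous results for the simplex method are due to Klee & Minty (1972) and Fearnley & Savani (2015).

**Caching.** More memory can increase FIFO's page faults (Bélády et al., 1969), whereas ordinary LRU paging is monotone (Mattson et al., 1970). Monniaux & Touzeau (2019) ask whether some path through a control-flow graph produces a given hit or miss. This is PSPACE-complete for FIFO and NP-complete for LRU. The LRU problem remains NP-complete with procedure calls (Monniaux, 2022). In DTR, misses change the later requests and locks, which makes even LRU non-monotone and PSPACE-hard to predict on straight-line programs.

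## 5 Conclusion

No choice of heuristic improves DTR's worst case of $(\Theta(N/B))^B$ operations, or removes the hardness of predicting its failures. The exponential overhead does not come from being online. A runtime with unlimited planning time could replay an optimal schedule for the known prefix at each step, and would lose a factor of at most $N$. Polynomial overhead in the worst case therefore requires a change to the runtime itself, such as its locking or evaluation order. Whether comparable bounds hold for backpropagation graphs remains open.

## A Proof of Theorem 3.1

### A.1 Upper Bound

Number the tensors in program order, and fix a top-level call Perform$(t)$. After each rematerialization within it, record the held set $H\subseteq\{1,\dots,t-1\}$.

Suppose the next rematerialized tensor is $v$. Then $v$ enters the held set, because its caller has locked it. The only tensors that can leave the set are arguments of $v$, which have smaller numbers. So $\sum_{u\in H}2^u$ strictly increases, and the recorded sets are distinct and nonempty.

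Label each rematerialization by $H\cup\{t\}$, and the top-level operation by $\{t\}$. All labels in the run are distinct. If another operation follows a rematerialization, then $H$ stays resident alongside its output, so $|H|\le B-1$. Hence every operation except possibly the last has a nonempty label of size at most $B$. The number of operations is at most
$$\sum_{k=0}^B\binom Nk\le(eN/B)^B.$$
For arbitrary sizes, the same labels give the bound $2^N$.

### A.2 Network Definition

A *comb* consists of tensors $y_k=\langle\rangle$ for $k\ge2$, together with $z_2=\langle y_2\rangle$ and $z_k=\langle y_k,z_{k-1}\rangle$.

**Lemma A.1.** *Suppose $z_k$ is performed while its proper ancestors are absent and unlocked. The call completes if and only if the room is at least $k$. If the room is exactly $k$, the call evicts every tensor that was resident but not held.*

*Proof.* The call computes and holds $y_k,\dots,y_2$, and then allocates $z_2$. These $k$ tensors are resident together. Each later allocation of a tensor $z_j$ needs only $k-j+3\le k$ slots. ∎

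Let $r=\lfloor N/(13B)\rfloor\ge N/(26B)$. Take two disjoint combs, $z$ and $z'$, with indices up to $B$. Level 2 is a chain of length $Br$ ending in $V_2$. For $3\le k\le B$, level $k$ consists of fresh tensors
$$c_0=\langle\rangle,\qquad w_j=\langle a_j\rangle,\qquad c_j=\langle c_{j-1},w_j\rangle\qquad(1\le j\le3r),$$
where $a_j$ cycles through $z_{k-1},z'_{k-1},V_{k-1}$. Put $V_k=c_{3r}$. The program has three phases:

1. For $k=2,\dots,B$, compute level $k$ (in the order $c_0,w_1,c_1,\dots$ if $k\ge3$), followed by $y_k,z_k,y'_k,z'_k$.
2. Compute $B-1$ tensors without arguments, and one tensor that takes all of them.
3. Compute $3r$ unary tensors whose arguments cycle through $z_B,z'_B,V_B$.

There are at most $7Br+6B\le N$ tensors. Pad the start of the program with unused tensors $\langle\rangle$ to reach $N$.

### A.3 Lower Bound

Phase 1 has peak at most 6, so it involves no heuristic eviction. Phase 2 evicts all earlier tensors. A static schedule can repeat phase 1 and then run phase 3, for at most $2N$ operations in total.

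Define a *$k$-round* to be three successive calls on unary tensors with arguments $z_k,z'_k,V_k$, each made at room $k$. We also require that enclosing calls lock no comb tensor and no tensor of level at most $k$.

We claim that a $k$-round that starts with comb $z$ entirely absent completes, ends with comb $z$ entirely absent, and performs at least $Br^{k-1}$ operations.

By Lemma A.1, performing $z_k$ evicts comb $z'$ and all levels up to $k$. Performing $z'_k$ then evicts comb $z$. So $V_k$ is performed from scratch. If $k=2$, this takes $Br$ operations and two slots.

If $k\ge3$, the call descends to $c_0$ and locks only absent tensors. Each $w_j$ is then performed with $c_{j-1}$ as the only additional held tensor. These calls form $r$ successive $(k-1)$-rounds, and induction applies to each. Computing $c_j$ needs $3\le k$ slots. This proves the claim.

Phase 3 consists of $r$ successive $B$-rounds. Releases between its calls only make more tensors absent, which preserves the argument. So DTR completes and performs at least $Br^B\ge(N/(26B))^B$ operations. ∎

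## B Proof of Theorem 3.2

Throughout this appendix and the next, DTR uses a staleness heuristic.

### B.1 Network Definition

A *core* $G$ is a unit-size network with fan-in at most two. Write $\rho$ for its last tensor and $\omega$ for its peak. For $M\ge\omega+2$, form the network $W(G,M)$ as follows:

1. After each core tensor $v$, insert a *monitor* whose arguments are the previous monitor, if any, and $v$.
2. Append $2|G|+2M$ further monitors, each taking only the previous one.
3. Append $p_i=\langle\rho\rangle$ for $i=1,\dots,M$, and then $q_i=\langle p_i\rangle$ for $i=1,\dots,M$.

This network has $N=4(|G|+M)$ tensors and peak $M+1$. Its first two parts have peak at most $\omega+2$. A static schedule can keep $\rho$ and compute each $p_i$ twice, using budget $\omega+2$ and $N+M$ operations.

The following lemmas assume $\max(\omega+2,11)\le B\le M$. They hold for any request order and are proved in Section B.3.

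**Lemma B.1 (Replay).** *Before completing any rematerialization, DTR calls Perform$(\rho)$ again. At this call, which we name the* replay, *the core is entirely absent, nothing is held, and no other core tensor is locked. If the replay completes and leaves no $p_i$ resident, the program completes in at most $2M$ further operations.*

**Lemma B.2 (Retention).** *During or after the replay, suppose the heuristic evicts a core tensor of staleness $s$ while $h$ tensors are held. Then $B\le h+6s+3$.*

**Lemma B.3 (Erasure).** *During the replay, suppose the end of an entirely absent core chain of length at least $2B$ is performed. When that call returns, every resident tensor outside the chain is held. Memory is then full for the rest of the replay.*

For Theorem 3.2, the core begins with two chains of length $2M$, ending in $T$ and $F$. Level 0 is $R_0=\langle\rangle$. Level $i$, for $1\le i\le n$, has 17 tensors:
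$$X_j=\big\langle\langle R_{i-1}\rangle,\ \langle\langle T\rangle,\langle F\rangle\rangle\big\rangle\quad(j=1,2,3),\qquad R_i=\langle\langle X_1,X_2\rangle,X_3\rangle.$$
Put $\rho=R_n$. Each level is a tree that can be ordered to use four slots besides $T,F,R_{i-1}$. Thus $\omega\le7$ and $|G|\le5M$, which gives the stated size and static bounds.

### B.2 Proof of the Theorem

During the replay, at most $17n+1$ level tensors and one chain tensor are held. Since $B\ge17n+3$, no allocation fails.

Between requests for $T$ and $F$, at least one of their chains is entirely absent. Indeed, a request that finds its chain entirely absent erases the other chain, by Lemma B.3. Any other request leaves the entirely absent chain untouched. It follows that requesting $T$ and $F$ consecutively, in either order, always triggers Lemma B.3.

We show by induction that performing $R_i$ with levels $0,\dots,i$ absent computes $R_0$ at least $2^i$ times. This is clear for $i=0$. Otherwise, the three tensors $X_j$ are performed one after another, in some order.

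The first requests $R_{i-1}$ with all lower levels absent. The second requests $T$ and $F$ consecutively while no lower-level tensor is locked, which erases those levels. Another request for $R_{i-1}$ follows, in the second or third, and the first such request again finds the lower levels absent. Induction applies twice.

The replay therefore completes after at least $2^n$ operations. It erases all the $p_i$, so Lemma B.1 finishes the proof. ∎

### B.3 Proofs of Intermediate Results

After the first two parts of the program, all monitors are evicted and are never requested again. At least $N/2$ of them lie in $e^*(u)$ for every resident core tensor $u$. They also lie in one union-find component adjacent to $u$. So for $h_{\rm DTR}$ and $h^{\rm eq}_{\rm DTR}$, we have $c(u)\ge N/2$, while $c(x)\le N$ for all $x$. For the other heuristics, $c$ is constant. Comparing scores gives
$$s(x)\le2s(u)\quad\text{whenever a core tensor $u$ is evicted while $x$ is evictable.}\tag{1}$$

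*Proof of Lemma B.2.* Memory is full, so $B-h$ tensors are evictable. By (1), each has staleness at most $2s$. An evictable tensor is not an argument of any pending call. Each is therefore an output or an argument of one of the last $2s+1$ operations. There are at most $3(2s+1)$ such tensors. ∎

*Proof of Lemma B.3.* Let the chain be $f_1,\dots,f_L$. Suppose an outside tensor $x$ is resident and not held at the end. Then $x$ was evictable and unused throughout the call.

If $f_k$ is evicted after $\tau<L$ operations of the call, (1) gives $\tau\le2(\tau-k)$, so $k<L/2$. Hence all $f_k$ with $k\ge L/2$ are resident at the end. There are more than $B$ of them, a contradiction.

The call makes at least $B$ allocations, and no release occurs during the replay. So memory fills and stays full. ∎

*Proof of Lemma B.1.* The first two parts of the program fit in the budget and leave only $\rho$ resident. When $p_M$ is computed, $\rho$ is resident, so at most $B-1<M$ of the $p_i$ are. Then $\rho$ is released and evicted. The first $q_i$ whose argument is absent starts the replay in the stated conditions.

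After the replay, each remaining $p_j$ is recomputed from $\rho$, which is locked during that allocation. When $q_j$ is allocated, $\rho$ has staleness at most 1 and one tensor is held. Since $B\ge11$, Lemma B.2 shows that $\rho$ stays resident. Each remaining $q_j$ thus costs two operations. ∎

## C Proof of Theorem 3.3

### C.1 Network Definition

Let $f_1,\dots,f_L$ list one or more disjoint chains, each in order. For $k\ge3$, a *$k$-trap* on this list consists of a fresh comb ending in $g_0=z_k$, and tensors $g_t=\langle g_{t-1},f_t\rangle$. In program order, the comb comes first and each $g_t$ directly follows $f_t$.

**Lemma C.1.** *Suppose $g_L$ is performed with the trap entirely absent, no proper ancestor of $g_L$ locked, and one tensor held.*

1. *If every $f_t$ is absent and $B\ge k+1$, the call completes and computes each ancestor once.*
2. *If memory is full and fewer than $k$ resident tensors lie outside the list, the call fails.*

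*Proof.* The descent to $g_0$ locks every $f_t$ before allocating anything. In case 2, the room is then below $k$, and the comb fails by Lemma A.1.

In case 1, the room is at least $k$, so the comb completes. The call continues with $f_1,g_1,f_2,g_2,\dots$. Each of these needs at most three slots of the room. Whenever $f_t$ needs $f_{t-1}$, the latter is resident because it was an argument of the preceding operation. ∎

Take chains of lengths $2M$, $2M$ and $22$, ending in $T$, $F$ and $S$. Let $g$ be the end of an 8-trap on the chains of $F$ and $S$. Define
$$u_1=\langle T,F\rangle,\quad u_2=\langle u_1,\langle T\rangle\rangle,\quad u_3=\langle u_2,S\rangle,\quad u_4=\langle u_3,\langle T\rangle\rangle,\quad\rho=\langle u_4,g\rangle.$$
Order the trap and its chains first, then the chain of $T$, then these tensors. This core has $\omega\le6$ and $|G|=6M+65\le7M$. The network is $W(G,M)$, so $N\le32M$.

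### C.2 Proof of the Theorem

Outside the trap, the replay holds at most two tensors and cannot fail. It first computes $T$ and holds it while computing $F$. By Lemma B.3, memory is then full and contains only $T$ and tensors of $F$'s chain. Next it computes $u_1$, and immediately uses $T$ again.

**Budget 11.** The chain of $S$ has length $2B$, so it erases $T$ and the chain of $F$. The second tensor $\langle T\rangle$ therefore recomputes all of $T$'s chain, which erases the chain of $S$. The trap completes by Lemma C.1(1). The replay computes each core tensor at most twice, and Lemma B.1 gives completion in $O(N)$ operations.

**Budgets from 150 to $M$.** Between the two tensors $\langle T\rangle$, the staleness of $T$ is at most 24. By Lemma B.2, evicting $T$ would require $B\le2+6\cdot24+3=149$. So $T$ is not recomputed.

When the trap begins, the only possible residents outside its list are $T$, the four $u_i$, and the two tensors $\langle T\rangle$. These are seven tensors, so DTR fails by Lemma C.1(2). ∎

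## D Proofs of Theorems 3.4 and 3.5

### D.1 Network Definition

A *rule game* has quantified bits $Q_1x_1\cdots Q_nx_n$ and rules $(S_j,b_j)$ for $1\le j\le m$. Here $S_j\subseteq\{1,\dots,n\}$, $b_j\in\{T,F\}$, and $S_1=\varnothing$. Rule $j$ *fires* if $x_i=1$ for all $i\in S_j$. The outcome is $b_j$ for the last rule that fires. For an assignment $a$ to a prefix of the bits, let $\mathrm{val}(a)$ be the value under the remaining quantifiers.

**Lemma D.1.** *Deciding whether a rule game has value $T$ is PSPACE-hard, even if every bit occurs in a rule.*

The *evaluator* of such a game has the following tensors, in this order:

- Three chains, called *erasers*, ending in $Z$, $T$ and $F$.
- For each rule $j$, a path of fresh unary tensors that starts from the tensor $b_j$, passes through tensors $o_{j,i}$ for $i\in S_j$, and ends in a further tensor $e_j$.
- The tensors $\ell_j=\langle\ell_{j-1},e_j\rangle$, where $\ell_0=Z$. Put $R_{n+1}=\ell_m$.
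- For $i=n,\dots,1$, the tensors of level $i$, defined next.

Let $O_i=\{o_{j,i}:i\in S_j\}=\{u_1,\dots,u_k\}$. Let $\beta_i=T$ if $Q_i=\exists$, and $\beta_i=F$ otherwise. Level $i$ consists of all tensors created in
$$A_i=\langle u_1,\langle u_2,\dots\langle u_k,R_{i+1}\rangle\dots\rangle\rangle,\qquad D_i=\langle A_i,\langle\beta_i\rangle\rangle,\qquad R_i=\langle D_i,\langle R_{i+1}\rangle\rangle.$$
Level $n+1$ consists of the eraser of $Z$ and all $e_j$ and $\ell_j$.

A prefix $a$ is represented by the held set
$$H(a)=\bigcup_{i:\,a_i=0}O_i\ \cup\ \{D_i:a_i=1\}.$$
A call on $Z$, $T$ or $F$ is an *erasure* if its eraser is entirely absent and the held set has the following form:

- For $Z$, it is $H(a)$ with $|a|=n$.
- For $T$ or $F$, it is $H(a)\cup\{\ell_j\}$ with $|a|=n$, or $H(a)\cup\{A_i\}$ with $|a|=i-1$.

Each of our two reductions ensures three properties during a call on $R_1$:

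- **(P1)** No allocation outside the erasers fails. A call on $Z$, $T$ or $F$ completes if it is an erasure, or if the held set is contained in some $H(a)$.
- **(P2)** After an erasure, every resident tensor is held or belongs to that eraser.
- **(P3)** From the end of an erasure until the next call on $Z$, $T$ or $F$, the heuristic evicts neither the end of that eraser nor any tensor computed after it.

Memory *shows* $b\in\{T,F\}$ if the latest call on $Z$, $T$ or $F$ was a completed erasure on $b$. In that case $b$ is resident, by (P3). The eraser of the opposite value is entirely absent, by (P2).

**Lemma D.2 (Evaluation).** *Assume (P1)–(P3). Suppose $R_i$ is performed with held set $H(a)$, where $|a|=i-1$. Suppose also that levels $i,\dots,n+1$ are entirely absent, and that no absent proper ancestor of $R_i$ is locked. Then the call completes, and memory shows $\mathrm{val}(a)$.*

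Both lemmas are proved in Section D.4.

### D.2 Proof of Theorem 3.4

Extend the evaluator by $U=\langle R_1\rangle$ and $\rho=\langle U,\langle T\rangle\rangle$. Each eraser has three tensors, and we call its first tensor *large*. All other tensors defined so far are *small*. Let $\kappa=\sum_i|O_i|$ and set
$$\operatorname{size}(D_i)=|O_i|,\qquad\operatorname{size}(A_i)=1+\sum_{i'\ge i}|O_{i'}|,\qquad\operatorname{size}(U)=\kappa+2.$$
The remaining small tensors have size 1. Let $B$ be the total size of all small tensors. The large tensor has size $B-\kappa-1$ in the eraser of $Z$, and $B-\kappa-2$ in the other two. End the program with a tensor $\langle\rangle$ of size $B$, followed by a unit-size tensor $\langle\rho\rangle$.

The program up to $\rho$ fits in the budget, since each large tensor is released right after its single use. The tensor of size $B$ evicts $\rho$ and is itself released. A static schedule can now repeat the first part, for at most $2N$ operations. DTR instead calls $\rho$, $U$ and $R_1$ with empty memory.

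**The three properties.** Every $H(a)$ has size at most $\kappa$. At an erasure, the held size is exactly $\kappa$ for $Z$ and exactly $\kappa+1$ for $T$ or $F$. So the first two tensors of the eraser fit in every case covered by (P1). At all other allocations, the new tensor and the held tensors are small, and they fit by the choice of $B$. This proves (P1).

During an erasure, the held set and the first two tensors of the eraser fill the budget exactly. Everything else must be evicted, which proves (P2). To allocate the third tensor, the heuristic must evict the large tensor, since nothing else is evictable. Only small tensors remain, so no eviction occurs before the next call on an eraser. This proves (P3).

**The outcome.** By Lemma D.2, memory shows the value of the game when $R_1$ returns. Then $U$ is computed without eviction and is held. If the value is $T$, the request for $T$ is a hit and the program completes. If the value is $F$, the eraser of $T$ is entirely absent. Its second tensor needs
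$$(\kappa+2)+(B-\kappa-2)+1=B+1$$
units of memory, so DTR fails. Neither conclusion depends on the heuristic, and Lemma D.1 gives hardness.

For membership in PSPACE, simulate the run. The call stack has depth at most $N$, and the operation count is at most $2^N$ by Section A.1. ∎

### D.3 Proof of Theorem 3.5

Use unit sizes and erasers of length $2M$. The *control tensors* are $Z$, $T$, $F$ and the evaluator's tensors outside the erasers. Let $\sigma\ge4$ be their number. Choose $M$, polynomial in $\sigma$, so that $8\sigma\le M^\varepsilon$ and $(40M)^\varepsilon\le M$.

Let $g$ be the end of a $(\sigma+1)$-trap on the eraser of $F$, and put $\rho=\langle R_1,g\rangle$. Order the trap and that eraser first. The core has $\omega\le\sigma+2$ and $|G|\le8M+3\sigma\le9M$. Thus $W(G,M)$ has $N\le40M$ tensors and peak $M+1$, and $8\sigma\le N^\varepsilon\le M$. Budgets above $M$ always succeed, so fix $8\sigma\le B\le M$ and consider the replay.

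**The three properties.** During the call on $R_1$, at most $\sigma+1$ tensors are held, which gives (P1). Lemma B.3 gives (P2).

For (P3), consider the first eviction that violates it. Every tensor computed since the erasure is a control tensor and is still resident, so at most $\sigma$ operations have occurred since then. The victim has staleness at most $\sigma$, and at most $\sigma$ tensors are held. Lemma B.2 gives $B\le7\sigma+3<8\sigma$, a contradiction.

**The outcome.** By Lemma D.2, memory shows the value of the game when the trap begins. Only $R_1$ is held.

If the value is $T$, the eraser of $F$ is entirely absent. The trap completes by Lemma C.1(1), and the program completes by Lemma B.1. If the value is $F$, memory is full, and every resident tensor outside that eraser is one of the $\sigma$ control tensors. DTR fails by Lemma C.1(2). ∎

### D.4 Proofs of Intermediate Results

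*Proof of Lemma D.1.* We reduce from the truth of quantified CNF formulas, which is PSPACE-complete (Stockmeyer & Meyer, 1973). Replace each variable $y$ by bits $y^+,y^-$ with the same quantifier. If $y$ is existential, follow them by a universal bit $y^c$. List the rules in five groups:

1. The rule $(\varnothing,T)$.
2. For each clause, a rule with outcome $F$. Its set contains $y^-$ for each literal $y$, and $y^+$ for each literal $\neg y$.
3. For each universal $y$, the rule $(\{y^+,y^-\},T)$.
4. For each existential $y$, the rule $(\{y^c\},F)$.
5. For each existential $y$, the rules $(\{y^c,y^+\},T)$ and $(\{y^c,y^-\},T)$.

Every bit occurs in a rule. Interpret a play as the assignment $y=y^+$. The winner of the formula follows a winning strategy, setting $(y^+,y^-)=(y,\neg y)$ on their own variables.

Suppose the formula is true. If some $y^c=1$, a rule of group 5 fires and the outcome is $T$. Otherwise groups 4 and 5 do not fire, and any firing rule of group 3 gives $T$. If none fires, no pair has both bits set. A firing clause rule would then exhibit a false clause, so only group 1 fires.

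Suppose the formula is false. The universal player also sets $y^c=1$ exactly when $y^+=y^-=0$. Groups 3 and 5 never fire. If some $y^c=1$, group 4 gives $F$. Otherwise every pair has a bit set, so the rule of a falsified clause fires and gives $F$. ∎

*Proof of Lemma D.2.* We use downward induction on $i$. By the hypothesis on locks, enclosing calls hold exactly $H(a)$ until $R_i$ is computed.

**Base case.** The call on $R_{n+1}$ descends to $Z$, which is an erasure. By (P2), the erasers of $T$ and $F$ are then entirely absent, and $o_{j,k}$ is resident exactly when $a_k=0$.

Next, each $e_j$ is performed in turn with held set $H(a)\cup\{\ell_{j-1}\}$. Earlier rules have computed none of the fresh tensors on its path. If rule $j$ does not fire, the descent stops at a held tensor $o_{j,k}$ and does not request $b_j$.

If rule $j$ fires, the descent reaches $b_j$. Either memory already shows $b_j$, or its eraser is entirely absent and the call on it is an erasure. In both cases memory then shows $b_j$. Rule 1 always fires, so at the end memory shows the outcome of the last firing rule. No call fails, by (P1).

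**Inductive step.** The call descends through $D_i$ to $A_i$, which requests and holds the tensors of $O_i$ one by one. This may call $T$ or $F$, but only with a held set contained in $H(a0)$, so (P1) excludes failure. These requests compute no tensor of a level above $i$.

Hence $R_{i+1}$ is performed with held set $H(a0)$ and levels $i+1,\dots,n+1$ absent. The newly locked absent tensors are $R_{i+1}$ and tensors of level $i$, so the induction hypothesis applies. Memory then shows $\mathrm{val}(a0)$. Once $A_i$ is computed, $\langle\beta_i\rangle$ is performed with held set $H(a)\cup\{A_i\}$.

If $\mathrm{val}(a0)=\beta_i$, then $\mathrm{val}(a)=\beta_i$, and the request for $\beta_i$ is a hit. The tensor $R_{i+1}$ was computed after the latest erasure, so (P3) makes its second request a hit as well. The call completes with memory still showing $\mathrm{val}(a)$.

Otherwise $\mathrm{val}(a)=\mathrm{val}(a1)$, and the call on $\beta_i$ is an erasure. By (P2), it removes levels $i+1,\dots,n+1$. After $D_i$ is computed, $R_{i+1}$ is therefore performed again, with held set $H(a1)$. By induction, memory then shows $\mathrm{val}(a1)=\mathrm{val}(a)$. The remaining two operations complete by (P1) and call no eraser. ∎
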